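# Shortest Disjoint Non-zero A-paths via Counting Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamaguchi (2015) proved that finding $k$ vertex-disjoint non-zero $A$-paths of minimum total length, in a group-labeled graph with nonnegative edge lengths, reduces to weighted matroid matching. He also gave a reduction to weighted linear matroid parity for groups with a suitable two-dimensional projective representation. His proofs rest on two earlier reductions for the unweighted problem. In this paper, we give a short, self-contained proof of both theorems. Each edge is read as an equation between variables at its ends, and one count of degrees of freedom establishes both reductions.

## 1 Introduction

### 1.1 Packing Non-zero A-paths

For a group $\Gamma$ with identity $1_\Gamma$, a *$\Gamma$-labeled graph* consists of a directed graph $G=(V,E)$ and a map $\psi\colon E\to\Gamma$. Walks, paths, and connectivity ignore the directions. A walk $W$ through the edges $e_1,\dots,e_l$, in this order, has the *label*
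$$\psi(W):=\psi(e_l)^{\pm1}\cdots\psi(e_1)^{\pm1},$$
with exponent $+1$ for an edge traversed forward and $-1$ for one traversed backward. The walk is *non-zero* if $\psi(W)\ne1_\Gamma$. For $A\subseteq V$, an *$A$-path* is a path with two distinct ends in $A$ and no other vertex in $A$.

Chudnovsky et al. [2] determined the maximum number of vertex-disjoint non-zero $A$-paths by a min-max formula, which extends Mader's theorem [8] on $\mathcal S$-paths. Chudnovsky, Cunningham, and Geelen [1] showed how to find such paths efficiently. Our subject is the weighted problem studied by Yamaguchi [12].

**Problem 1** (Shortest Disjoint Non-zero $A$-paths).

**Input** A $\Gamma$-labeled graph $G=(V,E)$, a set $A\subseteq V$, lengths $\ell\in\mathbb R_{\ge0}^E$, and an integer $k\ge1$.

**Find** Among the families $\mathcal P$ of $k$ vertex-disjoint non-zero $A$-paths, one with the least total length $\ell(E(\mathcal P))$.

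We call every such family *feasible*.

### 1.2 Matroid Matching

A *2-polymatroid* $(S,f)$ is a finite set $S$ with a monotone submodular function $f\colon2^S\to\mathbb Z$ such that $f(\emptyset)=0$ and $f(\{e\})\le2$ for all $e\in S$. A set $X\subseteq S$ with $f(X)=2|X|$ is a *matching*, and it is a *base* if also $f(X)=f(S)$. Subsets of matchings are matchings, because adding an element raises $f$ by at most 2.

**Problem 2** (Weighted Matroid Matching).

**Input** A 2-polymatroid $(S,f)$ and weights $w\in\mathbb R^S$.

**Find** A base of minimum weight.

Suppose that the columns of a matrix $Z$ are grouped into pairs $Z_e$ $(e\in S)$, and put $Z(X):=(Z_e)_{e\in X}$. Then $X\mapsto\operatorname{rank}Z(X)$ defines a 2-polymatroid, whose bases are the *parity bases* for $Z$.

**Problem 3** (Weighted Linear Matroid Parity).

**Input** A matrix $Z=(Z_e)_{e\in S}$ over a field $\mathbb F$ and weights $w\in\mathbb R^S$.

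**Find** A parity base of minimum weight.

Problem 2 needs exponentially many queries in general when $f$ is given by an oracle [5, 7]. Iwata and Kobayashi [3] solved Problem 3 in deterministic polynomial time over $\mathbb Q$ and over any fixed finite field.

### 1.3 Results

We reprove the two theorems of [12]. Let $\mathrm{PGL}(2,\mathbb F)$ be the group of nonsingular $2\times2$ matrices over $\mathbb F$ modulo scalars, and let $Y\subseteq\mathbb F^2$ be the line spanned by $\binom10$.

**Theorem 1** (Yamaguchi [12]). *For every group $\Gamma$, Problem 1 reduces to Weighted Matroid Matching.*

**Theorem 2** (Yamaguchi [12]). *Suppose that a homomorphism $\rho\colon\Gamma\to\mathrm{PGL}(2,\mathbb F)$ satisfies $\rho(\alpha)Y\ne Y$ for all $\alpha\ne1_\Gamma$. Then Problem 1 in $\Gamma$-labeled graphs reduces to Weighted Linear Matroid Parity over $\mathbb F$.*

Both reductions run in polynomial time under the usual conventions. In Theorem 1, products, inverses, and identity tests in $\Gamma$ are elementary operations, and $f$ is supplied by a polynomial-time evaluation procedure. In Theorem 2, field operations are elementary, and a matrix representing $\rho(\psi(e))$ is available for each edge $e$.

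The proof of Theorem 1 in [12] imports a 2-polymatroid from Tanigawa and Yamaguchi [10], together with its rank and a characterization of its matchings. The proof of Theorem 2 imports two further lemmas from [11]. It then analyzes the bases a second time, since they may now contain non-zero cycles. The later paper [13], which centers on Mader's problem, likewise starts from an unweighted reduction, that of Schrijver [9].

Our proof uses none of these results and does not characterize the matchings. The correctness of both reductions follows from a single count (Claim 3), which needs information only about single vertices, paths between terminals, and subgraphs containing a fixed root. For Theorem 1, we define the 2-polymatroid by counting the solutions of the edge equations, and its submodularity comes down to inclusion–exclusion for two sets. For Theorem 2, we take the coefficient matrix of the corresponding linear equations.

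Several ingredients come from earlier work. Padding the graph with edges of weight zero is the idea of [12], although our auxiliary graph is different. Ranks defined component by component, with at most two terminals in each component of a matching, go back to Lovász [6] and were extended to groups in [10]. Our matrix is a variant of those in [9, Chapter 73] and [11]. Potentials are a standard tool for group-labeled graphs (cf. [14]), and so is cutting a non-zero path at its inner terminals.

## 2 Proofs

### 2.1 Construction of Auxiliary Graph

If $|A|<2k$ or $\Gamma$ is trivial, no family is feasible. We therefore assume $|A|\ge2k$ and $|\Gamma|\ge2$.

Obtain $G'=(V',E')$ from $G$ by adding

- a set $T$ of $2k$ new vertices, each with an edge to every vertex of $A$, and
- a new vertex $r$, the *root*, with an edge to every vertex of $V$.

New edges have label $1_\Gamma$ and weight $w_e:=0$. Original edges keep their labels and have weight $w_e:=\ell_e$. From now on $T$ serves as the terminal set, and the vertices of $A$ are treated like all other vertices of $V$. Define
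$$c(v):=\begin{cases}2&(v\in V),\\1&(v\in T),\\0&(v=r),\end{cases}$$
and write $c(K)$ for the sum of $c$ over the vertices of a subgraph $K$. Thus $c(G')=2(|V|+k)$.

In each reduction, we shall assign to every connected subgraph $K$ of $G'$ an integer $d(K)\ge0$, its number of *degrees of freedom*, with the following properties.

- **(D1)** If $K$ is a single vertex $v$ with no edge, then $d(K)=c(v)$.
- **(D2)** If $K$ contains $r$, then $d(K)=0$.
- **(D3)** If $P$ is a $T$-path avoiding $r$, then $d(P)=0$ if and only if $P$ is non-zero.

For $X\subseteq E'$, let $\mathcal C(X)$ be the set of components of $(V',X)$, including isolated vertices, and put
$$f(X):=c(G')-\sum_{K\in\mathcal C(X)}d(K).\tag{1}$$

**Claim 3.** *Suppose that $d$ satisfies (D1)–(D3) and that $(E',f)$ is a 2-polymatroid. Then*

(a) *for every feasible family $\mathcal P$, there is a base of weight $\ell(E(\mathcal P))$;*

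(b) *every base contains the edge set of a feasible family, and this family can be found in polynomial time.*

*Proof.* Since $G'$ is connected, (D2) gives $f(E')=c(G')$. Hence $X$ is a base if and only if $|X|=|V|+k$ and $d(K)=0$ for all $K\in\mathcal C(X)$.

(a) Attach the $2k$ ends of the paths in $\mathcal P$ to distinct vertices of $T$, and attach to $r$ every vertex of $V$ that $\mathcal P$ misses. The result is a spanning forest of weight $\ell(E(\mathcal P))$, consisting of $k$ non-zero $T$-paths and a star containing $r$. It has $|V'|-(k+1)=|V|+k$ edges, so it is a base by (D2) and (D3).

(b) Let $X$ be a base. All subsets of $X$ are matchings, so by (1) and (D1), every connected subgraph $K$ of $(V',X)$ satisfies
$$2|E(K)|=f(E(K))=c(K)-d(K).\tag{2}$$
Consider a component $K$ with $\tau\ge1$ vertices in $T$. Let $\varepsilon:=1$ if $K$ contains $r$, and $\varepsilon:=0$ otherwise. As $d(K)=0$ and $K$ is connected,
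$$2|V(K)|-\tau-2\varepsilon=c(K)=2|E(K)|\ge2|V(K)|-2.$$
So $\tau$ is even and $\tau+2\varepsilon\le2$, which forces $\tau=2$ and $\varepsilon=0$.

It follows that exactly $k$ components meet $T$, and each contains a $T$-path $P$ avoiding $r$. Such a path has $c(P)=2|E(P)|$. Hence $d(P)=0$ by (2), and $P$ is non-zero by (D3).

Deleting the two ends of $P$ leaves a path in $G$ with the same label and with both ends in $A$. Cut this path into $A$-paths at its vertices in $A$. The product of their labels is $\psi(P)\ne1_\Gamma$, so one of them is non-zero. Taking one such $A$-path from each of the $k$ components gives a feasible family. ∎

By Claim 3, a base exists exactly when a feasible family does. Let $X$ be a base of minimum weight. The family obtained from $X$ by (b) has length at most $w(X)$, since $w\ge0$. By (a), no feasible family has length less than $w(X)$. Thus the family is optimal.

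As $|E'|=|E|+2k|A|+|V|$ is polynomially bounded, it remains only to supply $d$.

### 2.2 Proof of Theorem 1

Let $L_v:=\Gamma$ for $v\in V$, let $L_v:=\{1_\Gamma\}$ for $v\in T$, and let $L_r:=\emptyset$. A *potential* on a connected subgraph $K$ is a choice of $x_v\in L_v$ for all $v\in V(K)$ such that
$$x_v=\psi(e)\,x_u\qquad(e=uv\in E(K)).$$
Then $x_v=\psi(Q)x_u$ for every walk $Q$ from $u$ to $v$ in $K$, so a potential is determined by its value at any one vertex. Define
$$d(K):=\min\{2,\ \text{the number of potentials on }K\}.$$

Properties (D1) and (D2) are immediate. For (D3), let $P$ run from $s$ to $t$. The value $x_s=1_\Gamma$ extends uniquely along $P$, and it gives a potential exactly when $x_t=\psi(P)$ equals $1_\Gamma$.

We also note that
$$\text{the values of the potentials at a vertex form the empty set, a singleton, or }\Gamma.\tag{3}$$
Indeed, if $K$ meets $T\cup\{r\}$, there is at most one potential. Otherwise, multiplying a potential on the right by any element of $\Gamma$ gives a potential.

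In particular, $f$ can be evaluated in polynomial time. For a component $K$ avoiding $r$, assign $1_\Gamma$ to one vertex, chosen in $T$ if possible, and propagate the value along a spanning tree. If the result is not a potential, then $d(K)=0$. If it is, then $d(K)$ is 1 or 2 according as $K$ meets $T$ or not. The next claim therefore completes the proof.

**Claim 4.** *$(E',f)$ is a 2-polymatroid.*

*Proof.* We have $f(\emptyset)=0$ by (D1). Fix an edge $e=uv$, and for $X\subseteq E'\setminus\{e\}$ put $\Delta:=f(X\cup\{e\})-f(X)$. It suffices to show that $0\le\Delta\le2$ and that $\Delta$ does not increase when $X$ grows.

Let $B$ be the set of values $\psi(e)x_u$ over the potentials $x$ on the component of $u$ in $(V',X)$. Let $C$ be the set of values $x_v$ over the potentials on the component of $v$. Writing $\|D\|:=\min\{2,|D|\}$, these components have $\|B\|$ and $\|C\|$ degrees of freedom, respectively. There are two cases.

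(i) *The components are distinct.* The potentials on the component formed by adding $e$ correspond bijectively to the elements of $B\cap C$. Hence
$$\Delta=\|B\|+\|C\|-\|B\cap C\|=\|B\cup C\|.$$
The last equality is clear if $B$ or $C$ is $\Gamma$. Otherwise $|B|,|C|\le1$ by (3), and it is inclusion–exclusion.

(ii) *There is a path $Q$ from $u$ to $v$ in $(V',X)$* (with no edge if $u=v$). If $\psi(Q)=\psi(e)$, every potential satisfies the equation of $e$, and $\Delta=0$. Otherwise none does, and $\Delta=\|C\|$.

In both cases $0\le\Delta\le\|B\cup C\|\le2$. Now let $X$ grow. The sets $B$ and $C$ can only shrink, because a potential restricts to a potential on any connected subgraph. If (i) held before, $\Delta$ was equal to its upper bound $\|B\cup C\|$, and this bound does not increase. If (ii) held before, it still holds with the same $Q$, and $\|C\|$ does not increase. Either way, $\Delta$ does not increase. ∎

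**Remark.** If nothing is asked of $f$ beyond the bare statement of Theorem 1, the construction behind the oracle lower bounds in [5, 7] is quicker still. Put $S:=E\cup V$ and $n:=|V|-k\ge1$, with weights $\ell$ on $E$ and 0 on $V$. Call the sets $E(\mathcal P)\cup(V\setminus V(\mathcal P))$ with $\mathcal P$ feasible *good*. They have $n$ elements and are recognizable in polynomial time.

Let $g(X):=2\min\{|X|,n\}$, lowered by one if $|X|=n$ and $X$ is not good. Adding an element to $X$ raises $g$ by 2 if $|X|\le n-2$, by 1 or 2 if $|X|=n-1$, by 0 or 1 if $|X|=n$, and by 0 otherwise. So $(S,g)$ is a 2-polymatroid, and its bases are the good sets. This construction works for any family of $n$-element sets and reflects nothing of the graph, whereas the one above carries over directly to Theorem 2.

### 2.3 Proof of Theorem 2

For each $e\in E$, fix a matrix $M_e$ representing $\rho(\psi(e))$, and let $M_e$ be the identity matrix for each new edge. Let $L_v:=\mathbb F^2$ for $v\in V$, let $L_v:=Y$ for $v\in T$, and let $L_r:=\{\mathbf 0\}$, so that $\dim L_v=c(v)$. A *potential* on a connected subgraph $K$ is now a choice of $x_v\in L_v$ for all $v\in V(K)$ such that
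$$x_v=M_e\,x_u\qquad(e=uv\in E(K)).\tag{4}$$
Define $d(K)$ as the dimension of the space of potentials on $K$.

Since every $M_e$ is nonsingular, a potential is determined by its value at any one vertex. Thus (D1) and (D2) hold. For (D3), let $P$ run from $s$ to $t$. The potentials on $P$ correspond to the vectors $x_s\in Y$ with $Mx_s\in Y$, where $M$ is the product of the matrices $M_e^{\pm1}$ along $P$ and represents $\rho(\psi(P))$. If $\psi(P)=1_\Gamma$, then $M$ is scalar and $d(P)=1$. Otherwise $MY\ne Y$ by hypothesis, and $d(P)=0$.

For each edge $e$, (4) is a pair of homogeneous linear equations in the $c(G')$ coordinates of $\bigoplus_{v\in V'}L_v$. Let their coefficient vectors be the two columns of $Z_e$, and put $Z:=(Z_e)_{e\in E'}$. The solution space of the equations of $X\subseteq E'$ is the direct sum of the spaces of potentials on the components. Hence
$$\operatorname{rank}Z(X)=c(G')-\sum_{K\in\mathcal C(X)}d(K)=f(X).$$
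So $(E',f)$ is a 2-polymatroid whose bases are the parity bases for $Z$, and Claim 3 applies. ∎

## 3 Applications

We recall from [12] two cases in which Theorem 2, combined with the algorithm of [3], gives a polynomial-time algorithm. Further groups satisfying the hypothesis are listed in [11, 12].

### 3.1 Mader's $\mathcal S$-paths

For a partition $\mathcal S=\{A_1,\dots,A_m\}$ of $A$, an *$\mathcal S$-path* is an $A$-path whose ends lie in different classes. Put $h(v):=i$ for $v\in A_i$ and $h(v):=0$ for $v\notin A$. Orient the edges arbitrarily, and label each edge $uv$ by $h(v)-h(u)\in\mathbb Z$. The non-zero $A$-paths are then exactly the $\mathcal S$-paths, and
$$\rho(i):=\begin{pmatrix}1&0\\i&1\end{pmatrix}$$
satisfies the hypothesis of Theorem 2 over $\mathbb Q$.

### 3.2 Odd-length A-paths

If every edge is labeled by $1\in\mathbb Z_2$, the non-zero $A$-paths are those with an odd number of edges. Here one may take $\rho(1):=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ over the field with two elements.

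For arbitrary groups, Y. Iwata and Yamaguchi [4] find a shortest non-zero path between two given vertices in strongly polynomial time. The present paper does not settle whether Problem 1 is solvable in polynomial time for all groups and all $k$.
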